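\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\W}[1]{\mathring W^{1,#1}}
\newcommand{\Ho}{\mathring H^1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title[Sharp $L^q$ thresholds for PGD]{Sharp $L^q$ thresholds for preconditioned gradient descent with a variable mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
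We study gradient descent, preconditioned by the Laplacian, for the periodic problem $-\nabla\cdot(M\nabla u)=\phi$ with a measurable mobility $M$ of contrast $\kappa$. This is the inner loop of the Cahn-Hilliard solver of Park, Salgado, and Wise, which is analyzed in the energy norm but stopped in the maximum norm. In three dimensions we show that its iterates can blow up in the maximum norm, although they converge in energy to a continuous function. With a fixed stable step size, convergence in $L^q$ holds for every mobility if and only if $q\le 12+6\sqrt2$. With exact line search it holds if and only if $q\le6$. For $6<q<\infty$, the best Krylov method needs, asymptotically and in the worst case, $\kappa^{\sigma_q+o(1)}$ iterations per digit in $L^q$, where $\sigma_q=\pi/(4\arccos(1-6/q))$. In the maximum norm this number is finite, but grows faster than every power of $\kappa$.
\end{abstract}

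\maketitle

\section{Introduction}

\subsection{Problem of interest}

Let $\Omega=(0,1)^d$, $d\in\{2,3\}$, with periodic boundary conditions. A \emph{mobility} is a measurable function with $0<M_1\le M\le M_2$, where $M_1<M_2$ are constants. Its \emph{contrast} is $\kappa\coloneqq M_2/M_1$. Given $\phi$ with zero mean, consider the problem of finding $u$, with zero mean, such that
\begin{equation}\label{eq:pde}
  -\nabla\cdot(M\nabla u)=\phi .
\end{equation}
The preconditioned gradient descent (PGD) method for \eqref{eq:pde} computes
\begin{equation}\label{eq:pgd}
  d_n=(-\Delta)^{-1}\bigl(\phi+\nabla\cdot(M\nabla u_n)\bigr),\qquad u_{n+1}=u_n+\alpha_nd_n .
\end{equation}
The step sizes $\alpha_n>0$ are either prescribed or found by exact line search,
\begin{equation}\label{eq:els}
  \alpha_n=\int_\Omega|\nabla d_n|^2\Big/\int_\Omega M|\nabla d_n|^2 .
\end{equation}

Park, Salgado, and Wise \cite{PSW} use \eqref{eq:pgd} as the inner loop of their perturbed preconditioned gradient descent (PPGD) method for the stationary Cahn-Hilliard equations. Their analysis rests on its convergence in $H^1$, at a rate that depends on $M$ only through $M_1$ and $M_2$ \cite[Corollary 4.3]{PSW}. Their algorithm, however, leaves the inner loop through a test in the maximum norm \cite[Algorithm 1]{PSW}.

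The change of norm looks harmless. If $\phi\in L^2$ and $u_0$ is smooth, then every iterate is continuous, and so is $u$, by the De Giorgi-Nash theorem. We ask whether $u_n\to u$ uniformly. More generally, \emph{for which $q$ does the method converge in $L^q$, and how does the cost of convergence in $L^q$ depend on the contrast?}

\subsection{Literature}

With a fixed step size, \eqref{eq:pgd} is the basic scheme of FFT-based homogenization \cite{MS}. In the energy norm it needs $\mathcal O(\kappa)$ iterations per digit, and the Chebyshev and conjugate gradient methods need $\mathcal O(\sqrt\kappa)$; see \cite{MVZ}. These rates reflect the fact that the preconditioned operator is self-adjoint, with spectrum in $[M_1,M_2]$ \cite{NTH}. The passage from a set in the complex plane to the best rate of a polynomial iteration is classical \cite{DTT}. The description of exact line search as a dynamical system on probability measures is due to Akaike \cite{Akaike}, and its two-cycles and their stability are studied in \cite{PWZ}. We use both of these ideas.

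Convergence of \eqref{eq:pgd} in stronger norms is a tool of regularity theory. The perturbation argument of Meyers \cite{Meyers} gives convergence in $W^{1,s}$ for some $s>2$, but $s\to2$ as $\kappa\to\infty$. Koshelev \cite{Koshelev} obtains convergence in H\"older norms under a restriction on the contrast. When $d=3$ and the contrast is arbitrary, neither argument reaches a fixed exponent above the Sobolev exponent $q=6$. We know of no earlier result that does so, and of no earlier example of divergence in $L^q$ under convergence in energy.

Although \eqref{eq:pde} is real, our question turns out to be governed by the complex coefficients $M-z$, $z\in\CC$. The condition that yields $L^p$ estimates for complex coefficients was found in \cite{CM} and developed, under the name $p$-ellipticity, in \cite{CD,DP}. It is combined with the Sobolev inequality in \cite{DP,Egert,EHRT}, and our Lemma~\ref{lem:resolvent} is an instance of that argument. Unbounded solutions for complex matrix coefficients were found in \cite{MNP} for $d\ge5$ and in \cite{Frehse} for $d\ge3$. Those examples do not apply here, because $M-z$ is scalar and has constant imaginary part. We reach coefficients of this form by lamination \cite{Tartar}, a device that was used to build irregular solutions for real isotropic equations in \cite{Faraco}. The solutions we need have infinite energy, like those of Serrin \cite{Serrin}.

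Our results have three limitations. First, like the analysis in \cite{PSW}, they concern the problem before discretization. On a fixed grid all norms are equivalent, and any growth is transient. Second, our mobilities are worst cases: they are discontinuous at finitely many points, and we do not estimate the contrast at which divergence begins. Third, the lower bounds cover Krylov methods preconditioned by the Laplacian, and say nothing about other solvers.

\subsection{Summarized contributions}

In two dimensions the answer to our first question is yes, by a short interpolation argument (Proposition~\ref{prop:2d}). For $d=3$ and $6\le q\le\infty$, define
\begin{equation}\label{eq:exponents}
  \theta_q\coloneqq2\arccos\Bigl(1-\frac6q\Bigr),\qquad
  \sigma_q\coloneqq\frac{\pi}{2\theta_q},\qquad
  q_*\coloneqq12+6\sqrt2\approx20.49,
\end{equation}
with $\sigma_\infty=\infty$. Thus $\sigma_6=\frac12$, $\sigma_{12}=\frac34$, and $\sigma_{q_*}=1$. We prove the following.
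\begin{enumerate}[1.]
\item With step sizes in a compact subset of $(0,2/M_2)$, PGD converges in $L^{q_*}$ for every mobility, with the convergence factor known from the energy norm (Theorem~\ref{thm:upper}). For every $q>q_*$ there are a mobility and smooth data for which the iterates blow up in $L^q$ for all positive step sizes with $\sum\alpha_n=\infty$ (Theorem~\ref{thm:div}).
\item Exact line search loses the entire gain over the Sobolev embedding. For every $q>6$ it can blow up exponentially in $L^q$ (Theorem~\ref{thm:els}).
\item For $6<q<\infty$, the best convergence factor that a Krylov method can guarantee in $L^q$ is $1-\kappa^{-\sigma_q+o(1)}$ (Corollary~\ref{cor:complexity}). Hence the complexity $\sqrt\kappa$ is out of reach for every $q>6$, and at $q=q_*$ no acceleration improves on the exponent of plain PGD. In the maximum norm the optimal complexity is finite but superpolynomial in $\kappa$.
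\item The blow-up occurs in the first inner loop of \cite[Algorithm 1]{PSW}, with the mobility function used there and a previous phase field of finite energy (Corollary~\ref{cor:CH}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and records two facts about polynomials. Section~\ref{sec:conv} contains the convergence results. Section~\ref{sec:singular} constructs the mobilities that Section~\ref{sec:lower} uses to prove divergence and lower bounds. Section~\ref{sec:CH} returns to the Cahn-Hilliard equations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and settings}

We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$. The space of periodic $W^{1,s}$ functions with zero mean is $\W s$, with norm $\|\nabla v\|_s$, and $\Ho\coloneqq\W2$. Function spaces are complex, and $\xi\cdot\eta=\sum_j\xi_j\eta_j$ involves no conjugation. By \emph{data} we mean real functions $\phi\in L^2$, with zero mean, and $u_0\in\W4$. Set
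\[
  Tv\coloneqq\Delta^{-1}\nabla\cdot(M\nabla v),\qquad b\coloneqq(-\Delta)^{-1}\phi\in\W4 .
\]
Then \eqref{eq:pde} reads $Tu=b$, and $d_n=b-Tu_n$. The operator $T$ is self-adjoint on $\Ho$, with spectrum in $[M_1,M_2]$. By the Calder\'on-Zygmund inequality it is bounded on $\W s$ for $1<s<\infty$, so all iterates lie in $\W4\subset L^\infty$. By the De Giorgi-Nash theory, $u$ is H\"older continuous and $\|u\|_\infty\le C\|\phi\|_2$; see \cite[Chapter 8]{GT}.

\begin{defn}[Krylov methods]
Let $\calK_n$ be the real span of $d_0,Td_0,\dots,T^{n-1}d_0$. A \emph{Krylov method} is any rule that selects $u_n\in u_0+\calK_n$. For $d=3$, the \emph{optimal convergence factor} in $L^q$ is
\[
  \rho_q(\kappa)\coloneqq\sup\ \limsup_{n\to\infty}\ \dist_{L^q}(u,u_0+\calK_n)^{1/n},
\]
where the supremum runs over all mobilities of contrast $\kappa$ and all data.
\end{defn}

This class contains PGD and the preconditioned conjugate gradient, Chebyshev, heavy ball, and Nesterov methods. Let $\calP_n$ be the set of real polynomials of degree at most $n$ with $p(0)=1$. The elements $u_n\in u_0+\calK_n$ are exactly those for which
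\begin{equation}\label{eq:poly}
  u-u_n=p_n(T)(u-u_0),\qquad b-Tu_n=p_n(T)d_0,
\end{equation}
for some $p_n\in\calP_n$. For PGD, $p_n(z)=\prod_{j<n}(1-\alpha_jz)$.

\subsection{Growth of polynomials}

The next two lemmas are standard potential theory; see \cite{Ransford} for the tools. They are needed only in Section~\ref{sub:krylov}.

\begin{lem}[from pointwise to uniform bounds]\label{lem:uniform}
Let $U\subset\CC$ be open and bounded, $S\subset U$ be compact, and $\rho>0$. Suppose that $p_n\in\calP_n$ and that, along a sequence of indices, $\limsup|p_n(z)|^{1/n}\le\rho$ for almost every $z\in U$. Then $\limsup\max_S|p_n|^{1/n}\le\rho$ along that sequence.
\end{lem}
\begin{proof}
The functions $z\mapsto\log\bigl(|z-\zeta|/(1+|\zeta|)\bigr)$, $\zeta\in\CC$, form a bounded set in $L^2(U)$. Factoring $p_n$, we can therefore write $h_n\coloneqq\frac1n\log|p_n|=c_n+g_n$, with $c_n$ constant and $g_n$ bounded in $L^2(U)$. If $c_n\to\infty$ along a subsequence, then $g_n\to-\infty$ almost everywhere, which contradicts Fatou's lemma. So $(h_n-\log\rho)^+$ is bounded in $L^2(U)$. It tends to zero almost everywhere, hence in $L^1(U)$. Being subharmonic, it tends to zero uniformly on $S$.
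\end{proof}

\begin{lem}[polynomials on a star]\label{lem:star}
Let $\sigma>\frac12$. Suppose that finitely many rays from the origin divide $\CC$ into sectors of opening at most $\pi/\sigma$. For $R\ge32$, let $S$ be the part of these rays in $\{1\le|z|\le R\}$. Then, with $C$ depending only on $\sigma$,
\[
  \max_S|p|\ge\exp(-CnR^{-\sigma})\qquad\forall\,p\in\calP_n .
\]
\end{lem}
\begin{proof}
The function $h=\frac1n\log^+(|p|/\max_S|p|)$ is subharmonic and vanishes on $S$, and $H(r)\coloneqq\max_{|z|=r}h$ is nondecreasing. The Bernstein-Walsh inequality for one segment of $S$ gives $H(R)\le\log9$.

In the unit half-disc, the harmonic measure of the arc at a point $w$ is at most $\frac4\pi|w|$. Transfer this bound to each sector by a power map and by inversion. The maximum principle then gives
\[
  h(z)\le\frac4\pi\Bigl(H(1)|z|^{-\sigma}+H(R)(|z|/R)^{\sigma}\Bigr),\qquad1<|z|<R .
\]
At $|z|=16$ we obtain $H(1)\le H(16)\le\frac1\pi H(1)+CR^{-\sigma}$. Thus $h(0)\le H(1)\le CR^{-\sigma}$, which is the claim.
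\end{proof}

\section{Convergence beyond the energy norm}\label{sec:conv}

\begin{prop}[two dimensions]\label{prop:2d}
Let $d=2$ and let the step sizes in \eqref{eq:pgd} be bounded, as they are for \eqref{eq:els}. If $\limsup\|\nabla(u-u_n)\|_2^{1/n}\le\rho<1$, then $\limsup\|u-u_n\|_\infty^{1/n}\le\rho$.
\end{prop}
\begin{proof}
We have $\limsup\|\nabla d_n\|_2^{1/n}\le\rho$. Since $d_{n+1}=(I-\alpha_nT)d_n$, we also have $\|\nabla d_n\|_4\le C^{n+1}$. Given $\rho'\in(\rho,1)$, H\"older's inequality yields $\|\nabla d_n\|_s\le C(\rho')^n$ for some $s>2$. Now use $\W s\subset L^\infty$ and $u-u_n=\sum_{j\ge n}\alpha_jd_j$.
\end{proof}

From now on $d=3$. We first reduce convergence to a bound on the resolvent.

\begin{lem}[contour estimate]\label{lem:contour}
Let $\calD$ be a simply connected domain in the Riemann sphere that contains $0$ and $\infty$ and does not meet $[M_1,M_2]$. Let $\Phi$ map $\calD$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$. Suppose that, for each compact $K\subset\calD\setminus\{\infty\}$,
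\begin{equation}\label{eq:R}
  \|(T-z)^{-1}f\|_q\le C_K\|\nabla f\|_4\qquad\forall\,z\in K,\ f\in\W4 .
\end{equation}
Then, for $1<r<|\Phi(0)|$ and every polynomial $p$,
\begin{equation}\label{eq:contour}
  \|p(T)(u-u_0)\|_q\le C_r\|\nabla d_0\|_4\max_{|\Phi|=r}|p| .
\end{equation}
Moreover, there are $p_n\in\calP_n$, depending only on $\calD$, for which the method \eqref{eq:poly} satisfies $\limsup\|u-u_n\|_q^{1/n}\le1/|\Phi(0)|$.
\end{lem}
\begin{proof}
The curve $\{|\Phi|=r\}$ encloses $[M_1,M_2]$ but not the origin. Hence, in $\Ho$,
\[
  p(T)(u-u_0)=p(T)T^{-1}d_0=\frac1{2\pi i}\oint_{|\Phi|=r}\frac{p(z)}{z}\,(z-T)^{-1}d_0\,dz ,
\]
and \eqref{eq:contour} follows. Let $F_n$ be the Faber polynomial, that is, the polynomial part of $\Phi^n$ at infinity. For $1<r'<r$, Cauchy's formula gives $F_n=\Phi^n+\mathcal O((r')^n)$ on $\{|\Phi|\ge r\}$. So $|F_n/F_n(0)|\le C(r/|\Phi(0)|)^n$ on the curve, for large $n$. Let $p_n$ be obtained from $F_n/F_n(0)$ by taking the real parts of its coefficients; this does not increase the error. Finally, let $r\downarrow1$.
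\end{proof}

Set $\zeta(z)\coloneqq(M_2-z)/(M_1-z)$. Then $|\arg\zeta(z)|$ is the angle under which the segment $[M_1,M_2]$ is seen from $z$. For $6\le q<\infty$, define
\[
  \calD_q\coloneqq\{z\mid \zeta(z)\ne0,\infty,\ |\arg\zeta(z)|<\theta_q\},\qquad
  \Phi_q\coloneqq\frac{\zeta^{\sigma_q}+1}{\zeta^{\sigma_q}-1}.
\]
Since $\zeta^{\sigma_q}$ maps $\calD_q$ conformally onto the right half-plane, with $\zeta(\infty)=1$ and $\zeta(0)=\kappa$, this pair meets the geometric assumptions of Lemma~\ref{lem:contour}.

\begin{lem}[resolvent bound]\label{lem:resolvent}
For $6\le q<\infty$, estimate \eqref{eq:R} holds on $\calD_q$, with $C_K$ depending only on $K$, $q$, $M_1$, and $M_2$.
\end{lem}
\begin{proof}
We follow \cite{CM,DP,Egert}. Let $p=q/3\ge2$, $\|\nabla f\|_4=1$, and $w=(T-z)^{-1}f$. Then $\|\nabla w\|_2\le C$ and
\begin{equation}\label{eq:weak}
  \int_\Omega(M-z)\nabla w\cdot\nabla\bar\chi=\int_\Omega\nabla f\cdot\nabla\bar\chi
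\end{equation}
for all periodic $\chi\in H^1$. Put $\omega=\frac12|\arg\zeta(z)|$. For a suitable constant $\tau$ with $|\tau|=1$, the function $a=\tau(M-z)$ satisfies $|\arg a|\le\omega$. Since $\cos(\theta_q/2)=1-2/p$, both $|a|$ and $\cos\omega-(1-2/p)$ have positive lower bounds for $z\in K$.

For $k>1$, let $h=\min\{\max\{|w|,1\},k\}$ and $\chi=h^{p-2}w\in H^1$. On $\{1<|w|<k\}$ write $\xi=\bar w\nabla w/|w|$. There $\nabla h=\re\xi$, and
\[
  \nabla w\cdot\nabla\bar\chi=h^{p-2}\bigl(|\xi|^2+(p-2)\,\xi\cdot\re\xi\bigr)
  =\frac p2h^{p-2}\Bigl(|\xi|^2+\Bigl(1-\frac2p\Bigr)\xi\cdot\xi\Bigr).
\]
Elsewhere $\nabla h=0$ almost everywhere. In both cases
\[
  \re(a\nabla w\cdot\nabla\bar\chi)\ge ch^{p-2}|\nabla w|^2,\qquad|\nabla\chi|\le(p-1)h^{p-2}|\nabla w| .
\]
By \eqref{eq:weak} and the Cauchy-Schwarz inequality, $\int h^{p-2}|\nabla w|^2\le C\int h^{p-2}|\nabla f|^2$. Apply the embedding $H^1\subset L^6$ to $h^{p/2}$, and then H\"older's inequality:
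\[
  \|h\|_q^p\le C\int_\Omega h^{p-2}\bigl(|\nabla f|^2+h^2\bigr)\le C\|h\|_q^{p-2}\bigl(\|\nabla f\|_3^2+\|h\|_3^2\bigr).
\]
As $\|h\|_3\le1+\|w\|_3\le C$, we get $\|h\|_q\le C$. Let $k\to\infty$.
\end{proof}

\begin{thm}[convergence in $L^q$]\label{thm:upper}
Let the mobility and the data be arbitrary.
\begin{enumerate}[1.]
\item If $\alpha_n\in[\underline\alpha,\overline\alpha]\subset(0,2/M_2)$ for all $n$, then PGD satisfies
\[
  \limsup_{n\to\infty}\|u-u_n\|_{q_*}^{1/n}\le\max\{1-\underline\alpha M_1,\ \overline\alpha M_2-1\}<1 .
\]
\item For $6\le q<\infty$ there is a Krylov method, with polynomials that depend only on $q$, $M_1$, and $M_2$, such that
\[
  \limsup_{n\to\infty}\|u-u_n\|_q^{1/n}\le\frac{\kappa^{\sigma_q}-1}{\kappa^{\sigma_q}+1}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
The second statement follows from Lemmas~\ref{lem:contour} and \ref{lem:resolvent}. For the first, $\sigma_{q_*}=1$ gives $\Phi_{q_*}(z)=(M_1+M_2-2z)/(M_2-M_1)$. As $r\downarrow1$, the contours in \eqref{eq:contour} tend to the circle with diameter $[M_1,M_2]$. On this circle $|1-\alpha z|\le\max\{1-\alpha M_1,\alpha M_2-1\}$.
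\end{proof}

The factor in the second statement tends to one as $q\to\infty$. Even so, some Krylov method always converges uniformly.

\begin{prop}[maximum norm]\label{prop:max}
For every $\kappa>1$ we have $\rho_\infty(\kappa)<1$.
\end{prop}
\begin{proof}
By scaling, let $M_1=1$. Put $[F]_\nu^2=\sup_{x,\,r\le1}r^{-\nu}\int_{B(x,r)}|F|^2$. We use the De Giorgi-Nash theorem in its Morrey form \cite[Chapter 2]{Troianiello}: there are $\nu\in(1,\frac32)$ and $C\ge2$, depending only on $\kappa$, such that $[\nabla w]_\nu\le C[F]_\nu$ whenever $w\in\Ho$ solves $\nabla\cdot(a\nabla w)=\nabla\cdot F$ with $a$ real and $1\le a\le\kappa$.

The Banach space $\{v\in\Ho\mid[\nabla v]_\nu<\infty\}$ contains $\W4$ and embeds in $L^\infty$. On this space, the choice $a=1$ shows that $\|T\|\le C\kappa$. The choice $a=(M+t)/(1+t)$ shows that $\|(T+t)^{-1}\|\le C$ for $t\ge0$. By Neumann series, \eqref{eq:R} holds with $q=\infty$ on
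\[
  \calD=\{|z|>C\kappa\}\cup\{\infty\}\cup\{z\mid\dist(z,(-\infty,0])<1/C\}.
\]
This domain is simply connected and depends only on $\kappa$. Apply Lemma~\ref{lem:contour}.
\end{proof}

\section{Singular mobilities}\label{sec:singular}

Throughout this section $6<q\le\infty$. Our goal is a nonzero functional $\ell$, bounded in the $L^q$ norm, such that $\ell(Tv)=z\ell(v)$ for a nonreal $z$. No such functional is bounded on $\Ho$, because $T$ is self-adjoint there. It will come from a solution of $\nabla\cdot((M-z)\nabla\psi)=0$ with infinite energy.

\subsection{Coefficients that are invariant under a dilation}

Let $Y\coloneqq\{x\in\RR^3\mid1<|x|<2\}$.

\begin{defn}[singular coefficient]
A \emph{coefficient} is a bounded measurable field $A$ of complex symmetric matrices on $\RR^3\setminus\{0\}$ with $A(2x)=A(x)$. It is \emph{elliptic} if $\re A\ge cI$ for some $c>0$. A number $\lambda\in\CC$ is an \emph{exponent} of $A$ if there is a nonzero $w\in H^1_{\rm loc}(\RR^3\setminus\{0\})$ with
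\begin{equation}\label{eq:floquet}
  \nabla\cdot(A\nabla w)=0\quad\text{in }\RR^3\setminus\{0\},\qquad w(2x)=2^{-\lambda}w(x).
\end{equation}
We call $A$ \emph{$q$--singular} if it has an exponent with $\frac12<\re\lambda<1-\frac3q$.
\end{defn}

Multiplying $A$ by a nonzero constant does not change its exponents. We will perturb coefficients in the following sense, which is a form of $H$--convergence \cite{Tartar}. Let $A_j$ and $A$ be uniformly bounded and uniformly elliptic coefficients. We write $A_j\Rightarrow A$ if $A_j\nabla w_j\rightharpoonup A\nabla w$ in $L^2(Y)$ whenever, along a subsequence, $w_j\rightharpoonup w$ in $H^1(Y)$ and $\nabla\cdot(A_j\nabla w_j)$ is bounded in $L^2(Y)$. Convergence almost everywhere implies $A_j\Rightarrow A$.

\begin{lem}[stability]\label{lem:stable}
If $A$ is $q$--singular and $A_j\Rightarrow A$, then $A_j$ is $q$--singular for all large $j$.
\end{lem}
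\begin{proof}
Let $\calH$ be the space of $v\in H^1_{\rm loc}(\RR^3\setminus\{0\})$ with $v(2x)=v(x)$, with the norm of $H^1(Y)$. Define $Q_\lambda:\calH\to\calH^*$ by
\[
  \langle Q_\lambda v,\chi\rangle=\int_YA\nabla(|x|^{-\lambda}v)\cdot\nabla(|x|^{\lambda-1}\chi),
\]
and define $Q^j_\lambda$ in the same way from $A_j$. Put $w=|x|^{-\lambda}v$. If $\chi=\sum_{k\in\mathbb Z}\eta(2^k\cdot)$ with $\eta\in C_c^\infty(\RR^3\setminus\{0\})$, a change of variables shows that $\langle Q_\lambda v,\chi\rangle=\int_{\RR^3}A\nabla w\cdot\nabla(|x|^{\lambda-1}\eta)$. Such $\chi$ are dense in $\calH$. So $\lambda$ is an exponent if and only if $Q_\lambda$ has a nontrivial kernel.

The operator $Q_\lambda$ is a polynomial in $\lambda$, and
\begin{equation}\label{eq:garding}
  \re\langle Q_\lambda v,\bar v\rangle\ge c\|\nabla v\|^2_{L^2(Y)}-C\|v\|^2_{L^2(Y)},
\end{equation}
locally uniformly in $\lambda$. The same holds for $Q^j_\lambda$, uniformly in $j$. Hence all these operators are Fredholm of index zero. If $Q_{1/2}v=0$, testing with $\bar v$ shows that $w$ is constant, and then $w=0$ by \eqref{eq:floquet}. By the analytic Fredholm theorem, the exponents of $A$ are isolated.

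Regard $L^2(Y)$ as a dense subspace of $\calH^*$. We have the following compactness property. If $\lambda_j\to\lambda$, $f_j\to f$ in $L^2(Y)$, $Q^j_{\lambda_j}v_j=f_j$, and $v_j$ is bounded in $L^2(Y)$, then a subsequence of $v_j$ converges in $L^2(Y)$ to a solution of $Q_\lambda v=f$. Indeed, $v_j$ is bounded in $\calH$ by \eqref{eq:garding}, and $w_j=|x|^{-\lambda_j}v_j$ solves $-\nabla\cdot(A_j\nabla w_j)=|x|^{1-\lambda_j}f_j$ in $Y$. Rellich's theorem and $A_j\Rightarrow A$ let us pass to the limit.

Let $\lambda_0$ be an exponent of $A$ in the strip $\frac12<\re\lambda<1-\frac3q$. Let $D$ be a closed disc in the strip, centered at $\lambda_0$, with no exponent of $A$ on $\partial D$. Suppose that, along a subsequence, $A_j$ has no exponent in $D$. Fix $f\in L^2(Y)$. Then $v_j(\lambda)=(Q^j_\lambda)^{-1}f$ is holomorphic near $D$. These functions are uniformly bounded in $L^2(Y)$ on $\partial D$, since otherwise normalization and compactness would produce an exponent of $A$ on $\partial D$. By the maximum principle $v_j(\lambda_0)$ is bounded, and by compactness $f$ lies in the range of $Q_{\lambda_0}$. This range is thus dense and closed. As the index is zero, $Q_{\lambda_0}$ is injective, a contradiction.
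\end{proof}

Let $B_1,B_2$ be complex symmetric matrices with positive definite real parts and a common real unit eigenvector $e$, say $B_ke=b_ke$. Their \emph{laminate} with normal $e$ and proportions $t$ and $1-t$ is the matrix $B$ given by
\[
  B\xi=tB_1\xi+(1-t)B_2\xi\quad\text{if }\xi\cdot e=0,\qquad
  Be=\Bigl(\frac t{b_1}+\frac{1-t}{b_2}\Bigr)^{-1}e .
\]
The next lemma is classical \cite{Tartar}. We include its proof because our matrices are complex.

\begin{lem}[lamination]\label{lem:laminate}
Let $A$ be an elliptic coefficient that equals the laminate $B$ on an open set $U\subset Y$. Let $A_j=A$ on $Y\setminus U$. On $U$, let $A_j=B_1$ where the fractional part of $jx\cdot e$ is less than $t$, and $A_j=B_2$ elsewhere. Then $A_j\Rightarrow A$.
\end{lem}
\begin{proof}
Let $w_j$ be as in the definition of $\Rightarrow$, and let $F$ be a weak limit point of $A_j\nabla w_j$. Clearly $F=A\nabla w$ off $U$. If $\xi\in\RR^3$ is orthogonal to $e$, let $\varphi_j=\xi\cdot x$. If $\xi=e$, let $\varphi_j$ be the function of $x\cdot e$, vanishing at $0$, whose derivative is $(Be\cdot e)/b_k$ on the layers of type $B_k$. In both cases $\varphi_j\rightharpoonup\xi\cdot x$ in $H^1(U)$, and $A_j\nabla\varphi_j$ is divergence free in $U$ and tends weakly to $B\xi$. By symmetry, for $\eta\in C_c^\infty(U)$,
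\[
  \int\eta\,A_j\nabla w_j\cdot\nabla\varphi_j=\int\eta\,\nabla w_j\cdot A_j\nabla\varphi_j .
\]
Integrate by parts to move the derivative off $\varphi_j$ on the left and off $w_j$ on the right. By Rellich's theorem we may pass to the limit, and we obtain $F\cdot\xi=\nabla w\cdot B\xi$ in $U$.
\end{proof}

\subsection{Scalar profiles}

A \emph{profile} is a smooth function $N:\RR^3\setminus\{0\}\to(0,\infty)$ with $N(2x)=N(x)$. Define
\[
  Z_q(N)\coloneqq\{z\in\CC\setminus\RR\mid(N-z)I\text{ is $q$--singular}\}.
\]
One of the coefficients $\pm i(N-z)I$ is elliptic, so $Z_q(N)$ is open by Lemma~\ref{lem:stable}. It is symmetric under conjugation. If $t>0$, $c\in\RR$, and $c+tN$ is positive, then
\begin{equation}\label{eq:affine}
  Z_q(c+tN)=c+tZ_q(N).
\end{equation}

\begin{prop}[existence of singular profiles]\label{prop:profile}
For every $\theta\in(\theta_q,\pi)$ there is a profile $N$ with $-e^{i\theta}\in Z_q(N)$.
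\end{prop}
\begin{proof}
Fix $\omega$ with $\theta_q<2\omega<\theta$. We start from an explicit matrix coefficient and reduce it to a scalar one.

\emph{Step 1: two families of spirals.} Let $k=\frac12\sin\omega$, $Jx=(-x_2,x_1,0)$, and $V_\pm=(x\pm kJx)/|x|$. For $\varepsilon>0$ define
\[
  A=\varepsilon I+e^{i\omega}V_+\otimes V_++e^{-i\omega}V_-\otimes V_-,\qquad w=|x|^{-\lambda-1}(x_1+ix_2).
\]
The coefficient $A$ is elliptic because $\omega<\pi/2$. From $x\cdot\nabla w=-\lambda w$ and $Jx\cdot\nabla w=iw$ we get
\[
  \nabla\cdot\bigl(V_\pm(V_\pm\cdot\nabla w)\bigr)=(-\lambda\pm ik)(1-\lambda\pm ik)\frac w{|x|^2},\qquad
  \Delta w=(\lambda^2-\lambda-2)\frac w{|x|^2}.
\]
Therefore $w$ satisfies \eqref{eq:floquet} if $\varepsilon(\lambda^2-\lambda-2)+g(\lambda)=0$, where
\[
  g(\lambda)=2\cos\omega\,(\lambda^2-\lambda-k^2)+2k\sin\omega\,(2\lambda-1).
\]
At $\lambda_0=\frac12(1+\cos\omega)$ we have $g(\lambda_0)=0$ and $g'(\lambda_0)=2$. Since $0<\cos\omega<1-6/q$, we have $\frac12<\lambda_0<1-\frac3q$. So we can fix $\varepsilon$ small enough that $A$ is $q$--singular.

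Call a coefficient \emph{simple} if it is constant on each of finitely many open sets that cover $Y$ up to a null set. By uniform continuity and Lemma~\ref{lem:stable}, there is a simple $q$--singular coefficient whose values are values of $A$.

\emph{Step 2: separating the two phases.} Given $x$, choose a real unit vector $e$ orthogonal to both $V_\pm(x)$. The matrices
\[
  P_\pm=2V_\pm\otimes V_\pm+\frac\varepsilon{\cos\omega}(I-e\otimes e)+\varepsilon\cos\omega\;e\otimes e
\]
are real and positive definite. The arithmetic mean of $e^{i\omega}$ and $e^{-i\omega}$ is $\cos\omega$, and their harmonic mean is $1/\cos\omega$. Hence $A(x)$ is the laminate of $e^{i\omega}P_+$ and $e^{-i\omega}P_-$ with normal $e$ and equal proportions. Applying Lemmas~\ref{lem:laminate} and \ref{lem:stable} finitely many times, we obtain a simple $q$--singular coefficient all of whose values have the form $e^{\pm i\omega}P$, with $P$ real, symmetric, and positive definite.

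\emph{Step 3: reduction to scalars.} For $\mu>0$ set $a(\mu)=e^{-i\theta/2}(\mu+e^{i\theta})$. Then $\re a(\mu)>0$, and $\arg a(\mu)$ takes every value in $(-\theta/2,\theta/2)$. Choose $\mu_\pm>0$ with $\arg a(\mu_\pm)=\pm\omega$.

Consider one value $e^{\pm i\omega}P$, and let $e_1,e_2,e_3$ be orthonormal eigenvectors of $P$ with eigenvalues $\pi_1,\pi_2,\pi_3$. For small $c>0$ put $B^0=c\,a(c^{-2})I$. For $m=1,2,3$, let $B^m$ be the laminate of $c\,a(\mu_\pm)I$ and $B^{m-1}$ with normal $e_m$ and proportions
\[
  t_m=c|a(\mu_\pm)|/\pi_m\quad\text{and}\quad1-t_m .
\]
These matrices are diagonal in the basis $(e_m)$, and their diagonal entries have positive real parts. Let $c\to0$. The diagonal entries of $B^0$ tend to infinity in modulus. The $m$th lamination replaces the $m$th entry $\beta$ by
\[
  \Bigl(\frac{e^{\mp i\omega}}{\pi_m}+\frac{1-t_m}\beta\Bigr)^{-1},
\]
and each other entry $\beta$ by $(1+o(1))\beta+o(1)$. It follows that $B^3\to e^{\pm i\omega}P$.

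By Lemma~\ref{lem:stable}, we may fix one small $c$ and replace each of the finitely many values by its matrix $B^3$. We then undo the three laminations, one at a time, using Lemmas~\ref{lem:laminate} and \ref{lem:stable}. This yields a $q$--singular coefficient $c\,a(N_0)I$, where $N_0$ takes values in $\{\mu_+,\mu_-,c^{-2}\}$. Finally, $N_0$ is an almost everywhere limit of profiles with the same upper and lower bounds. By Lemma~\ref{lem:stable}, $c\,a(N)I$ is $q$--singular for one such profile $N$. It is a constant multiple of $(N+e^{i\theta})I$.
\end{proof}

\subsection{Eigenfunctionals}

We say that a mobility \emph{has profiles} $N_1,\dots,N_k$ if it is smooth outside distinct points $y_1,\dots,y_k$ and $M(x)=N_j(x-y_j)$ near $y_j$. Cutoff functions produce such a mobility from any finite list of profiles, with values in any interval that contains their ranges. Let $X\coloneqq\bigcap_{1<s<3}\W s$. This space contains $\W4$ and is invariant under $T$.

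\begin{lem}[eigenfunctional]\label{lem:functional}
Let $M$ have profiles $N_1,\dots,N_k$, and let $z\in Z_q(N_j)$ for some $j$. There is a linear functional $\ell$ on $X$ such that
\begin{equation}\label{eq:eigen}
  \ell(Tv)=z\,\ell(v),\qquad|\ell(v)|\le C\|v\|_q\qquad\forall\,v\in X,
\end{equation}
and $\ell(e)\ne0$ for some nonconstant real Fourier mode $e$. Moreover, if $\phi$ is smooth, then $u\in X$.
\end{lem}
\begin{proof}
Let $r=r(x)$ be the distance to $\{y_1,\dots,y_k\}$, so that $|D^mM|\le C_mr^{-m}$ for all $m$. Let $z'\in\{0,z\}$, let $g$ be smooth, and let $v\in\Ho$ solve $\nabla\cdot((M-z')\nabla v)=g$. Interior elliptic estimates on the balls $B(x,r/2)$, after rescaling, give
\begin{equation}\label{eq:interior}
  |v|+r|\nabla v|+r^2|D^2v|\le C\bigl(r^{-3/s}\|v\|_s+\|g\|_{C^1}\bigr),\qquad s\in\{6,\infty\}.
\end{equation}
Since $u$ is bounded, this shows that $|\nabla u|\le C/r$ for smooth $\phi$. Hence $u\in X$.

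Assume that $y_j=0$. Let $w$ and $\lambda$ satisfy \eqref{eq:floquet} for $(N_j-z)I$, with $\gamma\coloneqq\re\lambda\in(\frac12,1-\frac3q)$. Then $w$ is smooth and $|D^mw|\le C_m|x|^{-\gamma-m}$. Let $\chi$ be a cutoff that equals one near $0$ and is supported where $M=N_j$. The function $g=\nabla\cdot((M-z)\nabla(\chi w))$ vanishes in a punctured neighborhood of $0$, so it extends smoothly to $\Omega$. Its mean is zero, because the flux through the sphere $|x|=r$ is $\mathcal O(r^{1-\gamma})$. As $z\notin\RR$, there is $v_g\in\Ho$ with $\nabla\cdot((M-z)\nabla v_g)=g$.

Put $\psi=\chi w-v_g$. Since $\gamma>\frac12$, scaling shows that $\chi w\notin L^6$, while $v_g\in L^6$. So $\psi$ is not constant. By \eqref{eq:interior} with $s=6$,
\[
  |D^m\psi|\le Cr^{-\gamma-m},\qquad m=0,1,2 .
\]
In particular $\psi$ and $\nabla\psi$ are $o(r^{-2})$, and the points $y_i$ contribute nothing when we integrate by parts. It follows that $\nabla\cdot((M-z)\nabla\psi)=0$ on $\Omega$ in the sense of distributions, that $\nabla\psi\in L^s$ for some $s>\frac32$, and that $\Delta\psi\in L^{q'}$, where $1/q+1/q'=1$. The last assertion uses $\gamma+2<3/q'$.

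Define $\ell(v)=\int_\Omega\nabla\psi\cdot\nabla v$ for $v\in X$. By the definition of $T$, the equation for $\psi$, and the density of smooth functions,
\[
  \ell(Tv)=\int_\Omega M\nabla\psi\cdot\nabla v=z\,\ell(v).
\]
If $v\in X\cap L^q$, mollifying $\psi$ shows that $\ell(v)=-\int_\Omega v\,\Delta\psi$. This gives the bound. Since $\Delta\psi\ne0$, the functional cannot vanish on all Fourier modes.
\end{proof}

Combining \eqref{eq:poly} and \eqref{eq:eigen}, we see that every Krylov method satisfies
\begin{equation}\label{eq:key}
  \ell(b-Tu_n)=p_n(z)\,\ell(d_0),\qquad z\,\ell(u_n)=\ell(b)-p_n(z)\,\ell(d_0).
\end{equation}

\section{Divergence and lower bounds}\label{sec:lower}

In this section $u_0=0$, so that $d_0=b$.

\subsection{Arbitrary step sizes}

\begin{thm}[divergence of PGD]\label{thm:div}
Let $q_*<q\le\infty$. There are a mobility that is smooth outside one point, a Fourier mode $\phi$, and $c>0$ such that, for all positive step sizes, the iterates \eqref{eq:pgd} satisfy
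\[
  \|u_n\|_q\ge c\prod_{j<n}(1+c\,\alpha_j)-c .
\]
\end{thm}
\begin{proof}
Since $q>q_*$, we can choose $\theta\in(\theta_q,\pi/2)$. Let $M$ have the profile from Proposition~\ref{prop:profile}, let $z=-e^{i\theta}$, and let $\phi$ be the mode from Lemma~\ref{lem:functional}. Then $\ell(b)\ne0$ and $|1-\alpha_jz|\ge1+\alpha_j\cos\theta$. The claim follows from \eqref{eq:key} and \eqref{eq:eigen}.
\end{proof}

\begin{rmk}[smooth mobilities]
For fixed $n$ and fixed step sizes, $u_n\in\W4$ depends continuously on $M$ under bounded convergence almost everywhere. Mollifying the mobility of Theorem~\ref{thm:div}, we find smooth mobilities, with the same $M_1$ and $M_2$, whose iterates become arbitrarily large in $L^q$. So for $q>q_*$ there is no $L^q$ bound in terms of $M_1$, $M_2$, and the data, even for smooth mobilities.
\end{rmk}

\subsection{Exact line search}

With exact line search, PGD converges in $\Ho$, and hence in $L^6$. This is all that can be guaranteed. The idea is to hold the step sizes near a two-cycle whose polynomial barely damps the middle of the spectrum, and to place $z$ next to that midpoint.

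\begin{thm}[divergence with exact line search]\label{thm:els}
Let $6<q\le\infty$. There are a mobility that is smooth outside one point and a smooth $\phi$ such that the iterates \eqref{eq:pgd}--\eqref{eq:els} satisfy $\liminf\|u_n\|_q^{1/n}>1$.
\end{thm}
\begin{proof}
\emph{Step 1: the mobility and the data.} By Proposition~\ref{prop:profile} there are a profile $N$ and $z_0\in Z_q(N)$. For small $t>0$, the profile $N'=\frac12+t(N-\re z_0)$ takes values in $(0,1)$. By \eqref{eq:affine}, $\frac12+i\tau\in Z_q(N')$, where $\tau=t\im z_0\ne0$. Let $\mu:\Omega\to[0,1]$ be smooth outside one point, agree with a translate of $N'$ near that point, vanish on a ball $B_0$, and equal one on a ball $B_1$. Choose $P\in(\frac18,\frac14)$ close to $\frac18$, and then $\delta>0$, so that
\begin{equation}\label{eq:choice}
  \tfrac14-P+\tau^2>P+\delta+\delta^2 .
\end{equation}
Let $a\in(0,\frac12)$ satisfy $a(1-a)=P$. Set $M=\delta+\mu$ and $z=\delta+\frac12+i\tau$, and take $\ell$ and $e$ from Lemma~\ref{lem:functional}.

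For $k=0,1$, let $f_k\in\Ho$ be real and smooth, with $\|\nabla f_k\|_2=1$ and $\nabla f_k$ supported in $B_k$. Then $Tf_k=(\delta+k)f_k$, and so $\ell(f_k)=0$. For small $\varepsilon>0$ define
\[
  b=\sqrt{1-a}\,f_0+\sqrt a\,f_1+\varepsilon e,\qquad\phi=-\Delta b .
\]
Then $\ell(b)\ne0$. As $p_n$ has only real zeros, \eqref{eq:key} shows that no $d_n$ vanishes.

\emph{Step 2: the spectral measures.} As in \cite{Akaike,PWZ}, let $\nu_n$ be the spectral probability measure of $T-\delta$ for the vector $d_n$. It lives on $[0,1]$. Let $m_n$ be its mean and $s_n$ its variance. Then $\alpha_n=1/(m_n+\delta)$ and
\[
  d\nu_{n+1}=s_n^{-1}(x-m_n)^2\,d\nu_n .
\]
Write $y=x(1-x)$ and $\eta_n=\int y\,d\nu_n$. From $(x+m-1)(x-m)=m(1-m)-y$ we obtain
\begin{equation}\label{eq:moments}
  s_n=m_n(1-m_n)-\eta_n,\qquad
  s_n|m_{n+1}+m_n-1|=\Bigl|\int(x-m_n)\,y\,d\nu_n\Bigr|\le\eta_n .
\end{equation}
As $\varepsilon\to0$, the measure $\nu_0$ tends in total variation to the measure with mass $1-a$ at $0$ and mass $a$ at $1$.

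\emph{Step 3: a neighborhood of the two-cycle.} There are $r,c>0$ and $G>1$ with the following property. If $|m-a|\le r$ and $|m'-(1-a)|\le r$, then $m(1-m)\ge\frac18$, $m'(1-m')\ge\frac18$, and
\begin{gather}
  \frac{|m-\frac12-i\tau|\,|m'-\frac12-i\tau|}{(m+\delta)(m'+\delta)}\ge G,\label{eq:gain}\\
  Q(x)\coloneqq(x-m)^2(x-m')^2\le Q(0)^{1-x}Q(1)^x\exp(-cy)\quad\text{on }[0,1].\label{eq:damp}
\end{gather}
Indeed, at $(m,m')=(a,1-a)$ the left side of \eqref{eq:gain} is the quotient of the two sides of \eqref{eq:choice}. For \eqref{eq:damp}, the function $g=Q(x)Q(0)^{x-1}Q(1)^{-x}$ equals one at $x=0$ and $x=1$, so $(1-g)/y$ is continuous in $(x,m,m')\in[0,1]\times(0,1)^2$. At $(m,m')=(a,1-a)$ we have $g=(1-y/P)^2$ and $(1-g)/y=(2P-y)/P^2$. This is positive because $y\le\frac14<2P$. Thus $g\le1-cy$ nearby.

\emph{Step 4: the means stay near the cycle.} Let $a_n=a$ for even $n$ and $a_n=1-a$ for odd $n$. We claim that, if $\varepsilon$ is small, then
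\begin{equation}\label{eq:trap}
  |m_n-a_n|\le r\quad\text{and}\quad\eta_n\le\tfrac1{16}\qquad\text{for all }n\ge0 .
\end{equation}
Suppose that this holds for all indices $j<n$. Then $s_j\ge\frac1{16}$ for $j<n$, by \eqref{eq:moments}. We have $d\nu_k=W_k\,d\nu_0$ with $W_k=\prod_{j<k}s_j^{-1}(x-m_j)^2$. For small $\varepsilon$, the measure $\nu_0$ has mass at least $a/2$ at each endpoint, so $W_k(0),W_k(1)\le2/a$. For even $k\le n$, group the factors in pairs and use \eqref{eq:damp} to get $W_k\le(2/a)\exp(-cky/2)$. For odd $k\le n$ we have $W_k\le16W_{k-1}$. Therefore
\[
  \sum_{k\le n}\eta_k\le\frac{34}a\int_{(0,1)}\frac{y}{1-\exp(-cy)}\,d\nu_0\le C\nu_0\bigl((0,1)\bigr),
\]
and, by \eqref{eq:moments},
\[
  |m_n-a_n|\le|m_0-a|+16\sum_{k<n}\eta_k\le|m_0-a|+16C\nu_0\bigl((0,1)\bigr).
\]
Both bounds are independent of $n$ and tend to zero with $\varepsilon$. This closes the induction.

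Finally, $|1-\alpha_nz|=|m_n-\frac12-i\tau|/(m_n+\delta)\ge|\tau|/(1+\delta)$. By \eqref{eq:trap} and \eqref{eq:gain}, $|p_n(z)|\ge c\,G^{n/2}$. The theorem follows from \eqref{eq:key} and \eqref{eq:eigen}.
\end{proof}

\subsection{All Krylov methods}\label{sub:krylov}

A general polynomial can vanish at any given point $z$. We therefore place many profiles in one mobility.

\begin{thm}[lower bound]\label{thm:krylov}
Let $6<q\le\infty$ and $\frac12<\sigma<\sigma_q$. There are $C$ and $\kappa_0$, depending only on $q$ and $\sigma$, with the following property. For every $\kappa\ge\kappa_0$ there are a mobility of contrast $\kappa$, smooth outside finitely many points, and a smooth $\phi$ such that
\[
  \liminf_{n\to\infty}\ \dist_{L^q}(u,\calK_n)^{1/n}\ge\exp(-C\kappa^{-\sigma}).
\]
\end{thm}
\begin{proof}
\emph{Step 1: the mobility.} Let $\theta=\pi/(2\sigma)\in(\theta_q,\pi)$. Choose a finite set $F\subset[\theta,2\pi-\theta]\setminus\{\pi\}$ that contains both endpoints and has gaps at most $2\theta$. The rays through $-e^{i\vartheta}$, $\vartheta\in F$, divide $\CC$ into sectors of opening at most $\pi/\sigma$. By Proposition~\ref{prop:profile} and conjugation, for each $\vartheta\in F$ there is a profile $N_\vartheta$ with $-e^{i\vartheta}\in Z_q(N_\vartheta)$. Let $[c_1,c_2]\subset(0,\infty)$ contain their ranges. Put $\kappa_0=32c_2/c_1$, $R=\kappa c_1/c_2$, and
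\[
  S=\{-te^{i\vartheta}\mid1\le t\le R,\ \vartheta\in F\}.
\]
By \eqref{eq:affine}, the open sets $Z_q(tN_\vartheta)$, with $1\le t\le R$ and $\vartheta\in F$, cover $S$. Choose a finite subcover, and let $U$ be a bounded open neighborhood of $S$ inside its union. Let $M$ have the corresponding profiles and take values in $[c_1,Rc_2]$. Its contrast is $\kappa$. Lemma~\ref{lem:functional} provides a functional $\ell_z$ for each $z\in U$.

\emph{Step 2: the data.} Let $e_1,e_2,\dots$ be the normalized nonconstant real Fourier modes, ordered by frequency. Let $t=(t_j)$ be independent and uniform on $[-1,1]$. Then $\phi_t=\sum_j2^{-j}t_je_j$ is smooth, and the corresponding solution $u_t$ lies in $X$. Consider the set $E$ of pairs $(t,z)$, $z\in U$, for which there is an integer $K$ with
\begin{equation}\label{eq:evaluation}
  |p(z)|\le K\|p(T)u_t\|_q\qquad\text{for all real polynomials }p .
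\end{equation}
For fixed $p$, the map $\phi\mapsto p(T)u$ is bounded from $L^2$ to $L^\infty$, because $p(T)u$ is a linear combination of $u,b,Tb,\dots$. So both sides of \eqref{eq:evaluation} are continuous in $(t,z)$, and $E$ is a countable union of closed sets.

Fix $z\in U$. By \eqref{eq:eigen}, $\ell_z(p(T)u_t)=p(z)\ell_z(u_t)$, so $(t,z)\in E$ whenever $\ell_z(u_t)\ne0$. Now
\[
  z\,\ell_z(u_t)=\sum_j2^{-j}t_j\,\ell_z\bigl((-\Delta)^{-1}e_j\bigr),
\]
and at least one coefficient of this series is nonzero. Hence $\ell_z(u_t)\ne0$ almost surely. By Fubini's theorem there is a $t$ such that \eqref{eq:evaluation} holds for almost every $z\in U$, with $K$ depending on $z$. Take $\phi=\phi_t$.

\emph{Step 3: conclusion.} Choose $p_n\in\calP_n$ with $\|p_n(T)u\|_q=\dist_{L^q}(u,\calK_n)$, and let $\rho$ be any number larger than the lower limit in the statement. Along a subsequence, $\|p_n(T)u\|_q\le\rho^n$. By \eqref{eq:evaluation} and Lemma~\ref{lem:uniform}, $\limsup\max_S|p_n|^{1/n}\le\rho$ along it. Lemma~\ref{lem:star} then gives $\rho\ge\exp(-CR^{-\sigma})$, and $R$ is a fixed multiple of $\kappa$.
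\end{proof}

\begin{cor}[optimal complexity]\label{cor:complexity}
For $6<q\le\infty$ we have $\rho_q(\kappa)<1$ for all $\kappa>1$, and
\[
  \lim_{\kappa\to\infty}\frac{-\log\bigl(1-\rho_q(\kappa)\bigr)}{\log\kappa}=\sigma_q .
\]
\end{cor}
\begin{proof}
Theorem~\ref{thm:upper} gives $1-\rho_q(\kappa)\ge2/(\kappa^{\sigma_q}+1)$ for $q<\infty$, and Proposition~\ref{prop:max} gives $\rho_\infty(\kappa)<1$. Theorem~\ref{thm:krylov} gives $1-\rho_q(\kappa)\le C\kappa^{-\sigma}$ for each $\sigma\in(\frac12,\sigma_q)$ and all large $\kappa$.
\end{proof}

\section{Application: The inner loop of PPGD for the Cahn-Hilliard equations}\label{sec:CH}

In the experiments of \cite{PSW}, the mobility is determined by a given phase field $u_\star\in\Ho$, which plays the role of the previous time step:
\begin{equation}\label{eq:mob}
  M=\sqrt{(1-u_\star^2)^2+\delta_0^2}.
\end{equation}
Given an initial guess $v_0$, the first inner loop of \cite[Algorithm 1]{PSW} is \eqref{eq:pgd}--\eqref{eq:els} with $\phi=v_0-u_\star$ and $u_0=v_0$. Profiles have locally finite energy in three dimensions, so our examples fit this setting.

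\begin{cor}[blow-up of the inner loop]\label{cor:CH}
Let $d=3$. For every sufficiently small $\delta_0>0$ there is a real $u_\star\in\Ho$, smooth outside one point and with $|u_\star|\le1$, such that the following holds. For all real $v_0\in\W4$ outside a proper closed affine subspace, there are $c>0$ and $G>1$ such that the first inner loop satisfies
\[
  \|d_n\|_\infty\ge c\,G^n,\qquad\|u_{n+1}-u_n\|_\infty\ge c\,G^n\qquad\forall\,n\ge0,
\]
and $\|u_n\|_\infty\to\infty$.
\end{cor}
\begin{proof}
Apply Proposition~\ref{prop:profile} with $q=\infty$ and $\theta=\pi/2$, and rescale by \eqref{eq:affine}. We obtain a profile $N$ with values in $(0,1)$ and a point $z=-it\in Z_\infty(N)$, $t>0$. For $\delta_0<\min N$, the function $(1-\sqrt{N^2-\delta_0^2})^{1/2}$ is a profile with values in $(0,1)$. Let $u_\star$ agree with it on a small ball about the origin, and extend it smoothly, with zero mean and $|u_\star|\le1$. Since $|\nabla u_\star|\le C/|x|$, we have $u_\star\in\Ho$. The mobility \eqref{eq:mob} has profile $N$.

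Take $\ell$ and $e$ from Lemma~\ref{lem:functional}. The quantity
\[
  \ell(d_0)=\ell\bigl((-\Delta)^{-1}v_0\bigr)-z\,\ell(v_0)-\ell\bigl((-\Delta)^{-1}u_\star\bigr)
\]
is a continuous affine function of $v_0$. It is not constant in the direction $e$, because $z$ is not real. So $\ell(d_0)\ne0$ outside a proper closed affine subspace. Since $\alpha_n\ge1/M_2$, we have $|p_n(z)|\ge(1+t^2/M_2^2)^{n/2}$. All claims now follow from \eqref{eq:key} and \eqref{eq:eigen}.
\end{proof}

\begin{rmk}[stopping criterion]
As printed, the test in \cite[Algorithm 1]{PSW} bounds the maximum norm of the inner iterate; we read it as a test on the update. In the setting of Corollary~\ref{cor:CH}, a test on the update or on the search direction, with any tolerance below $c$, is never met. A test on $\|\nabla d_n\|_2$ has no such defect, and it controls the error that the analysis in \cite{PSW} uses. The experiments in \cite{PSW} are two dimensional, where Proposition~\ref{prop:2d} applies.
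\end{rmk}

\section{Conclusion}

We have determined the Lebesgue spaces in which PGD converges for every mobility in three dimensions. The threshold is $12+6\sqrt2$ for fixed stable step sizes and $6$ for exact line search. We have also found the exponent $\sigma_q$ of the optimal Krylov complexity in $L^q$. The continuity of the solution does not carry over to uniform convergence of the iterates, because the iteration involves the complex coefficients $M-z$, for which the De Giorgi-Nash theorem fails.

Three questions remain open: whether the factor $\kappa^{o(1)}$ in the complexity can be removed, how fast $1/(1-\rho_\infty(\kappa))$ grows, and what is the smallest contrast at which PGD can diverge in the maximum norm.

\end{document}
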